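# Finite axiomatizability of coalition logics with a fixed conflict pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal Coalition Logic $\mathsf{MCL}$ gives up the independence of agents: actions that are available one by one need not be available together. Its models allow arbitrary conflicts, although in its motivating examples conflicts have a definite source, such as a single chair. We ask how the logic depends on that source. We fix finitely many agents and a *conflict pattern*, a finite relation saying which kinds of actions can be performed together. First, we axiomatize the logic of every pattern. Second, we show that it is finitely axiomatizable if and only if a structure computed from the pattern has finite duality, in the sense of constraint satisfaction. This criterion is decidable. One shared chair yields exactly $\mathsf{MCL}$, while three agents around a table, with a chair between each two, yield a logic with no axiomatization in finitely many variables. Third, we characterize inclusion between these logics and show that, with at least three agents, every countable partial order embeds into it. These results hold with or without seriality and determinism.

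**Keywords:** general concurrent game models, independence of agents, conflict patterns, finite axiomatizability, finite duality

## 1 Introduction

#### Minimal Coalition Logic

In Pauly's Coalition Logic $\mathsf{CL}$ [Pau02], the formula $\langle A\rangle\phi$ says that the coalition $A$ can act so as to guarantee $\phi$. Li and Ju [LJ25] removed seriality, independence of agents and determinism from its models, and obtained $\mathsf{MCL}$. They argued against independence with concrete scenes, in which two people share one chair, one doorway, one vase or one gas mask.

#### Our question

In such a scene, whether actions conflict depends only on their *kinds*. Sitting down to read and sitting down to sing have different outcomes, but they compete for the chair in the same way. The models of $\mathsf{MCL}$ do not record this. *Does the logic notice why independence fails, and when can the remaining laws of cooperation be finitely axiomatized?*

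The logic does notice something. Let $a,b,c$ stand in a row, with a chair between each two neighbors. An action of $b$ may obstruct $a$ or $c$, but not both. This validates
$$(\langle a\rangle p\land\langle b\rangle q\land\langle c\rangle r)\to\big(\langle a,b\rangle(p\land q)\lor\langle b,c\rangle(q\land r)\big).\tag{Row}$$

#### Our work

We describe the source of conflicts by a finite relation $R$ on kinds of actions, and keep the language of $\mathsf{MCL}$. For each finite set of $n\ge2$ agents, we prove the following.

1. The logic of $R$ is decidable and has an explicit, in general infinite, axiomatization (Theorem 1).
2. It is finitely axiomatizable exactly when a finite structure $\mathbf T(R)$ has finite duality, and this can be decided from $R$ (Theorem 2). This is the main result.
3. One shared chair gives $\mathsf{MCL}$. The row above gives (Row) and one more axiom. Closing the row into a circle with a third chair destroys finite axiomatizability (Theorem 3).
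4. Inclusions between the logics correspond to conflict-preserving maps between patterns (Theorem 4).

Li and Ju also asked whether $\mathsf{CL}$ can simulate a lack of independence. We show that, for serial deterministic models, adding an arbiter to every nonempty coalition does so. For this simulation, $n$ actions of the arbiter are necessary and sufficient (Theorem 5).

#### Related work

Li and Ju [LJ24] axiomatized the eight logics obtained by keeping or dropping each of the three assumptions. Chen, Ju and Ågotnes [CJÅ26] gave representation theorems for powers without independence. In these works, independence either holds or may fail in an arbitrary way.

The closest work is by Wang and Dou [WD26], who study the lattice of logics between $\mathsf{MCL}$ and $\mathsf{CL}$. They construct infinite families of coatoms. They also show that the meet of two incomparable logics among the eight is not finitely axiomatizable, because it needs axioms of unbounded modal depth. Our logics all have axioms of depth one, and the obstacle is the number of variables.

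We use several known techniques. The labels and modular counters in Lemma 1 adapt constructions from [Pau02, GD06, LJ24]. Lemma 2 is a one-step completeness argument of the kind used in coalgebraic logic [Sch07], combined with the grafting of [LJ25]. Graph colorings have been used to refute finite or canonical axiomatizability in normal modal logic [Hug90, HV05]. From constraint satisfaction we use a theorem of Feder and Vardi [FV98] and one of Larose, Loten and Tardif [LLT07].

#### Structure of the paper

Section 2 recalls the setting, and Section 3 introduces patterns. Section 4 proves completeness, and Section 5 proves the criterion. Section 6 treats concrete patterns. Section 7 compares the logics and gives the simulation. Section 8 lists further work.

## 2 General settings

### 2.1 Language, models and semantics

Fix a set $AG$ of $n\geq2$ agents and countably infinitely many propositional variables. Subsets of $AG$ are **coalitions**. Formulas are given by
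$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\langle A\rangle\phi .$$

**Definition 1 (General concurrent game models [LJ25]).** A **model** is a tuple $(ST,AC,out,label)$. Here $ST$ and $AC$ are nonempty sets of states and actions, $out:ST\times AC^{AG}\to\mathcal P(ST)$, and $label$ assigns a set of variables to each state.

A **joint action** of $A$ is a map $\sigma:A\to AC$, called a **profile** if $A=AG$. Put
$$out_A(s,\sigma)=\bigcup\{out(s,\tau)\mid\tau\text{ is a profile and }\sigma\subseteq\tau\}.$$
The joint action $\sigma$ is **available** at $s$ if this set is nonempty. The formula $\langle A\rangle\phi$ is true at $s$ if, for some available $\sigma$, $\phi$ is true throughout $out_A(s,\sigma)$.

A model is **serial** (S) if every state has an available profile. It is **deterministic** (D) if every $out(s,\tau)$ has at most one element. Throughout, $Z\subseteq\{\mathrm S,\mathrm D\}$, and a **$Z$-model** is a model with the properties in $Z$. The **concurrent game models** are the serial deterministic models in which individually available actions are always jointly available. Their logic is $\mathsf{CL}$.

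### 2.2 Axiomatic systems

The axioms of $\mathsf{MCL}$ are the tautologies and

- $\langle\emptyset\rangle(\phi\to\psi)\to(\langle A\rangle\phi\to\langle A\rangle\psi)$;
- $\langle A\rangle\phi\to\langle B\rangle\phi$, for $A\subseteq B$;
- $\neg\langle A\rangle\bot$.

Its rules are modus ponens and CN: from $\phi$ infer $\langle A\rangle\psi\to\langle\emptyset\rangle\phi$. The following are derivable [LJ25]:

- SIA: $(\langle\emptyset\rangle\phi\land\langle A\rangle\psi)\to\langle A\rangle(\phi\land\psi)$;
- Mon: from $\phi\to\psi$ infer $\langle A\rangle\phi\to\langle B\rangle\psi$, for $A\subseteq B$.

We also use three further schemata:

- Ser: $\langle A\rangle\top$;
- Det: $\langle A\rangle(\phi\lor\psi)\to(\langle A\rangle\phi\lor\langle AG\rangle\psi)$;
- $\mathrm{IA}(A,B)$: $(\langle A\rangle p\land\langle B\rangle q)\to\langle A\cup B\rangle(p\land q)$, for disjoint nonempty $A,B$.

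IA denotes the set of all $\mathrm{IA}(A,B)$. The system $\mathsf{MCL}_Z$ adds Ser if $\mathrm S\in Z$ and Det if $\mathrm D\in Z$. It is sound for $Z$-models [LJ24].

Writing $+\Gamma$ adds all substitution instances of members of $\Gamma$ as axioms. We identify a system with its set of theorems. A logic is **finitely axiomatizable** if it equals $\mathsf{MCL}+\Gamma$ for a finite $\Gamma$.

## 3 Conflict patterns and their logics

### 3.1 Conflict patterns

**Definition 2 (Conflict patterns).** A **pattern** is a nonempty set $R\subseteq K^{AG}$, where $K$ is a finite set of **kinds**. Put $R_A=\{r|_A\mid r\in R\}$.

A model **follows** $R$ if there is a map $\kappa:AC\to K$ with the following property. For every state $s$, nonempty coalition $A$, and joint action $\sigma$ of $A$ whose components are individually available at $s$,
$$\sigma\text{ is available at }s\iff\kappa\circ\sigma\in R_A.$$
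The logic $\mathsf L_Z(R)$ is the set of formulas valid in all $Z$-models that follow $R$.

**Example 1 (Masks).** There are $k$ interchangeable masks, where $1\le k\le n$, and an action takes one mask or none. The pattern $\mathrm{Mask}_k$ consists of the maps $AG\to\{0,1\}$ with at most $k$ ones. The one-chair and one-mask scenes of [LJ25] have the pattern $\mathrm{Mask}_1$.

**Example 2 (Chairs).** Let $AG=\{a,b,c\}$. An agent either stands or takes one chair within reach, and no chair may be taken twice. In the pattern $\mathrm{Row}$, one chair is within reach of $a$ and $b$, and another is within reach of $b$ and $c$. The pattern $\mathrm{Circle}$ has a third chair, within reach of $c$ and $a$.

**Example 3 (Agreement).** The agents carry a vase together and must all head for the same one of $k$ places. The pattern $\mathrm{Agree}_k$ consists of the constant maps $AG\to\{1,\dots,k\}$.

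**Remarks.** A pattern does not restrict how many actions have a given kind, or what their outcomes are. One might also require each agent $a$, at every nonterminal state, to have an available action of every kind in $R_a$. The models built in Lemma 1 have this property, so the logic would be the same.

### 3.2 Axiomatization

**Definition 3 (Claims and colorings).** A **claim set** is a finite set $V$ with a nonempty coalition $A_v$ attached to each $v\in V$. A nonempty $F\subseteq V$ is **disjoint** if its members have pairwise disjoint coalitions. We then write $A_F=\bigcup_{v\in F}A_v$. Note that $|F|\le n$.

An **$R$-coloring** of $V$ is a map $h$ with $h(v)\in R_{A_v}$ for all $v$. A set $F\subseteq V$ is **$h$-compatible** if it is disjoint and $\bigcup_{v\in F}h(v)\in R_{A_F}$.

**Definition 4 (Pattern axioms).** For a claim set $V$, let $\mathrm{Ax}_R(V)$ be the formula
$$\bigwedge_{v\in V}\langle A_v\rangle p_v\ \to\ \bigvee_{h}\ \bigwedge_{F\ h\text{-compatible}}\langle A_F\rangle\bigwedge_{v\in F}p_v ,$$
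where $h$ ranges over the $R$-colorings of $V$.

**Fact 1.** $\mathrm{Ax}_R(V)\in\mathsf L_Z(R)$.

*Proof.* Choose available joint actions $\sigma_v$ witnessing the antecedent, and put $h(v)=\kappa\circ\sigma_v$. If $F$ is $h$-compatible, then $\bigcup_{v\in F}\sigma_v$ is available. Each of its outcomes is an outcome of every $\sigma_v$ with $v\in F$. ∎

## 4 Completeness

### 4.1 Our approach

We record the powers of coalitions at a state in a finite table. We first show that tables with a suitable coloring can be realized by models following $R$. We then show that valid one-step axioms are complete as soon as they force tables to have such a coloring.

### 4.2 Power tables and a realization lemma

**Definition 5 (Power tables).** A **table** $E$ on a finite nonempty set $W$ assigns a family $E(A)\subseteq\mathcal P(W)$ to every coalition. It is either **void**, with every $E(A)$ empty, or has a **core** $C\subseteq W$ such that:

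- (T1) $E(\emptyset)=\{X\mid C\subseteq X\}$;
- (T2) if $X\in E(A)$, $A\subseteq B$ and $X\cap C\subseteq Y$, then $Y\in E(B)$;
- (T3) $\emptyset\notin E(A)$ for all $A$.

A **$Z$-table** must in addition be nonvoid if $\mathrm S\in Z$. If $\mathrm D\in Z$ and it is nonvoid, it must satisfy $\{w\}\in E(AG)$ for all $w\in C$.

Let $V_E$ be the claim set of all pairs $v=(A_v,X_v)$ with $A_v\neq\emptyset$ and $X_v\in E(A_v)$. Write $X_F=\bigcap_{v\in F}X_v$. The table is **$R$-colorable** if $V_E$ has an $R$-coloring $h$ such that $X_F\in E(A_F)$ for every $h$-compatible $F$.

A **table model** is a finite labeled set of states, where each state $s$ carries a table $E_s$ on a set $W_s$ of states. Here $\langle A\rangle\phi$ is true at $s$ if the set of states of $W_s$ satisfying $\phi$ belongs to $E_s(A)$. A table model is **$(Z,R)$-good** if all its tables are $R$-colorable $Z$-tables.

The **loop table** at $s$ is the table on $\{s\}$ with $E(A)=\{\{s\}\}$ for all $A$. It is an $R$-colorable $Z$-table for all $Z$ and $R$. The **star** of a table $E$ on $W$ has a root carrying $E$, and the elements of $W$ as leaves carrying loop tables.

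A **one-step formula** is a Boolean combination of formulas $\langle A\rangle\beta$ with $\beta$ propositional. A table **validates** it if it is true at the root of the star under every labeling.

**Lemma 1 (Realization).** For every $(Z,R)$-good table model, there is a finite $Z$-model following $R$ with the same states, at which the same formulas are true.

*Proof.* Every state gets its own actions, which are unavailable elsewhere. So fix a state, with table $E$, and omit it from the notation. It suffices to meet the conditions for $Z$ and $R$, and to ensure that $X\in E(B)$ exactly when $B$ has an available joint action with all outcomes in $X$.

If $E$ is void, take one action and no outcomes. Otherwise let $C=\{w_0,\dots,w_{m-1}\}$ be the core, and let $h$ witness colorability.

*Step 1: the actions.* An action is a triple $(x,\ell,i)$, with kind $x\in K$, label $\ell\in V_E\cup\{*\}$ and counter $i\in\mathbb Z_m$. It is *legal* for $a$ if either $\ell=*$, or $a\in A_\ell$ and $x=h(\ell)(a)$. A joint action $\sigma$ of $B$ is *admitted* if its components are legal and $\kappa\circ\sigma\in R_B$.

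For admitted $\sigma$, let $F(\sigma)$ be the set of $v\in V_E$ such that $A_v\subseteq B$ and all members of $A_v$ use the label $v$. Put
$$Y(\sigma)=C\cap\bigcap_{v\in F(\sigma)}X_v .$$
The set $F(\sigma)$ is empty or $h$-compatible. Hence $Y(\sigma)\in E(B)$ by (T1) and (T2), and $Y(\sigma)\ne\emptyset$ by (T3).

*Step 2: the outcomes.* Profiles that are not admitted have no outcome. Let $\tau$ be an admitted profile. If $\mathrm D\notin Z$, put $out(\tau)=Y(\tau)$. If $\mathrm D\in Z$, let $i$ be the sum of the counters modulo $m$. The only outcome is then $w_i$ if $w_i\in Y(\tau)$, and the first element of $Y(\tau)$ otherwise.

*Step 3: the powers.* Restrictions of admitted profiles are admitted. Every admitted $\sigma$ extends to an admitted profile $\tau$ in which the other agents use the label $*$, with any counters we like. Thus the available joint actions are exactly the admitted ones, and the conditions for $Z$ and $R$ hold.

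For these extensions $Y(\tau)=Y(\sigma)$, and for every admitted extension $Y(\tau)\subseteq Y(\sigma)$. Hence $out_B(\sigma)=Y(\sigma)$, unless $\mathrm D\in Z$ and $B=AG$. In that case $out_B(\sigma)$ is a singleton inside $Y(\sigma)$. In both cases $out_B(\sigma)\in E(B)$, so its supersets belong to $E(B)$ too.

Conversely, if $v=(B,X)\in V_E$, then $B$ ensures $X$ by using the label $v$ and the kinds $h(v)$. The empty coalition ensures $C$. ∎

### 4.3 Completeness by induction

**Lemma 2 (Reduction to tables).** Let $\Gamma\subseteq\mathsf L_Z(R)$ be a set of one-step formulas. If every $Z$-table validating $\Gamma$ is $R$-colorable, then $\mathsf L_Z(R)=\mathsf{MCL}_Z+\Gamma$.

*Proof.* Soundness holds because $\mathsf L_Z(R)$ is closed under substitution and the two rules. For completeness, we show by induction on modal depth that every consistent $\phi$ is true somewhere in a $(Z,R)$-good table model. Lemma 1 then applies. At depth $0$, use one state with the loop table.

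At positive depth, let $\Psi$ consist of all $\psi$ such that some $\langle A\rangle\psi$ is a subformula of $\phi$. Let $W$ be the set of consistent conjunctions that choose one of $\psi,\neg\psi$ for each $\psi\in\Psi$. For $X\subseteq W$, put $\chi_X=\bigvee X$. Up to provable equivalence, $X\mapsto\chi_X$ preserves the Boolean operations. Each $\psi\in\Psi$ is equivalent to the disjunction of those members of $W$ that choose it.

Take a maximal consistent set $\Delta\ni\phi$, and define
$$E(A)=\{X\subseteq W\mid\langle A\rangle\chi_X\in\Delta\}.$$

Suppose $E$ is not void. Then $W\in E(\emptyset)$ by CN. By SIA and Mon, $E(\emptyset)$ is closed under intersections and supersets, which gives (T1). The same two principles give (T2), and $\neg\langle A\rangle\bot$ gives (T3). Ser, if present, excludes the void table. If Det is present and $w\in C$, then $C\setminus\{w\}\in E(\emptyset)$ or $\{w\}\in E(AG)$, and (T1) excludes the first alternative. So $E$ is a $Z$-table.

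The set $\Delta$ contains all instances of $\Gamma$ obtained by substituting formulas $\chi_X$. So $E$ validates $\Gamma$ and is $R$-colorable.

By the inductive hypothesis, each $w\in W$ is true at a state $s_w$ of a good table model. Take these models to be disjoint, and identify $w$ with $s_w$. Add a root carrying $E$, labeled with the variables in $\Delta$. For $\psi\in\Psi$, the formula $\langle A\rangle\psi$ is true at the root exactly when it belongs to $\Delta$. Hence $\phi$ is true there. ∎

**Theorem 1 (Soundness and completeness).** For every pattern $R$ and every $Z$,
$$\mathsf L_Z(R)=\mathsf{MCL}_Z+\{\mathrm{Ax}_R(V)\mid V\text{ a claim set}\}.$$
This logic has the finite model property and is decidable.

*Proof.* If $E$ validates $\mathrm{Ax}_R(V_E)$, then interpreting $p_v$ by $X_v$ shows that $E$ is $R$-colorable. Apply Fact 1 and Lemma 2. The table model built there has size computably bounded in $\phi$, and goodness is decidable. With Lemma 1, this gives the remaining claims. ∎

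## 5 Finite axiomatizability

### 5.1 Our approach

We describe failures of cooperation by *clash systems*, and proceed in three steps. First, we turn each clash system into a table. Second, we show that finitely many axioms suffice exactly when every unsolvable system has an unsolvable part of bounded size. Third, we identify this property with finite duality.

One point needs care. If two powers can be combined, the combined power may be exercised by an action unrelated to those witnessing the two original powers. So we must assign kinds to combinations of claims as well as to single claims.

### 5.2 Clash systems and a generic table lemma

**Definition 6 (Clash systems).** A **clash system** $G$ is a claim set $V$ with a collection of disjoint subsets of size at least two, called **clashes**. The other disjoint subsets are **free**. The free sets form a claim set $Fr(G)$, in which $F$ has the coalition $A_F$.

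An **$R$-solution** of $G$ is an $R$-coloring $g$ of $Fr(G)$ such that the union of every $g$-compatible family is free. Equivalently, whenever a clash is partitioned into free sets, the parts are not $g$-compatible.

For $U\subseteq V$, the system $G|U$ has the claims in $U$ and the clashes contained in $U$. We call $G$ **$k$-solvable** if $G|U$ has an $R$-solution whenever $|U|\le k$. The pattern $R$ is **$k$-local** if every $k$-solvable system has an $R$-solution.

**Definition 7 (Generic tables).** Let $W_G$ consist of $\emptyset$ and all disjoint subsets of $V$, except the clashes $F$ with $A_F=AG$. Put $[F]=\{w\in W_G\mid F\subseteq w\}$. Define $E_G$ on $W_G$ as follows:

- $E_G(AG)$ consists of all nonempty sets;
- for $A\neq AG$, $X\in E_G(A)$ if and only if $X=W_G$, or $[F]\subseteq X$ for some free $F$ with $A_F\subseteq A$.

For a table $E$ on $W$ and a map $f$ from $W$ to a finite set $W'$, put
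$$fE(A)=\{Y\subseteq W'\mid f^{-1}[Y]\in E(A)\}.$$
If $E$ is a $Z$-table with core $C$, then $fE$ is a $Z$-table with core $f[C]$.

**Lemma 3 (Generic tables).** Let $G$ be a clash system.

1. $E_G$ is an $\{\mathrm S,\mathrm D\}$-table, and a disjoint $F$ is free if and only if $[F]\in E_G(A_F)$.
2. If $E_G$ validates $\mathrm{Ax}_R(Fr(G))$, then $G$ has an $R$-solution.
3. If $f:W_G\to W'$ and $G$ is $n2^{n+|W'|}$-solvable, then $fE_G$ is $R$-colorable. In particular, $E_G$ is $R$-colorable if $G$ has an $R$-solution.

*Proof.* (1) Every free $F$ belongs to $[F]$. It follows that $E_G$ is an $\{\mathrm S,\mathrm D\}$-table with core $W_G$, and that $[F]\in E_G(A_F)$ for free $F$.

Let $F$ be a clash. If $A_F=AG$, then $F$ has no proper disjoint superset, so $[F]=\emptyset$. Suppose $A_F\neq AG$ and $[F]\in E_G(A_F)$. Since $\emptyset\notin[F]$, there is a free $F'$ with $[F']\subseteq[F]$ and $A_{F'}\subseteq A_F$. From $F'\in[F']$ we get $F\subseteq F'$. The coalitions in $F'$ are nonempty and pairwise disjoint, so $A_{F'}\subseteq A_F$ forces $F'=F$. This is a contradiction.

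(2) Interpret $p_F$ by $[F]$. By (1), the antecedent holds. So there is a coloring $g$ such that, for every $g$-compatible family with union $F$, the intersection of the corresponding sets belongs to $E_G(A_F)$. That intersection is $[F]$, so $F$ is free by (1).

(3) Call $v=(A,Y)\in V_{fE_G}$ *trivial* if $A=AG$ or $f^{-1}[Y]=W_G$. For every other $v$, choose a free $F_v$ with $A_{F_v}\subseteq A$ and $[F_v]\subseteq f^{-1}[Y]$. The union $U$ of these sets has at most $n2^{n+|W'|}$ elements. Let $g$ solve $G|U$. For nontrivial $v$, let $h(v)\in R_A$ extend $g(F_v)$. Color the trivial claims arbitrarily.

Let $J$ be $h$-compatible. We show that $f^{-1}[X_J]\in E_G(A_J)$. If a member of $J$ has the coalition $AG$, then $J$ is a singleton and we are done. Assume not. If all members are trivial, then $f^{-1}[X_J]=W_G$. Otherwise, the sets $F_v$ of the nontrivial members form a $g$-compatible family. Their union $F$ is free, $A_F\subseteq A_J$, and $[F]\subseteq f^{-1}[X_J]$. Now apply (1) and (T2).

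For the last assertion, take $f$ to be the identity, and note that solutions restrict to subsystems. ∎

### 5.3 Locality lemma

**Lemma 4 (Locality).**

1. If $R$ is $k$-local, then $\mathsf L_Z(R)=\mathsf{MCL}_Z+\{\mathrm{Ax}_R(V)\mid |V|\le2^k\}$.
2. If $\mathsf L_Z(R)=\mathsf{MCL}+\Gamma$, where $\Gamma$ uses only the variables $p_1,\dots,p_m$, then $R$ is $n2^{n+2^m}$-local.

*Proof.* (1) Let the $Z$-table $E$ validate these axioms. Define a system $G$ on $V_E$, whose clashes are the disjoint $F$ with $X_F\notin E(A_F)$. If $|U|\le k$, then $|Fr(G|U)|\le2^k$. Interpreting $p_F$ by $X_F$ in $\mathrm{Ax}_R(Fr(G|U))$ gives a solution of $G|U$. By locality, $G$ has a solution $g$. The coloring $v\mapsto g(\{v\})$ shows that $E$ is $R$-colorable. Apply Lemma 2.

(2) Let $G$ be $n2^{n+2^m}$-solvable. Let $\Lambda$ be the set of formulas true at all states of the star of $E_G$, under all labelings. By (T1)–(T3), $\Lambda$ contains the axioms of $\mathsf{MCL}$ and is closed under its rules. It is also closed under substitution.

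We claim that $\Gamma\subseteq\Lambda$. Fix a labeling. For $w\in W_G$, put $f(w)=label(w)\cap\{p_1,\dots,p_m\}$, and let $W'=\mathcal P(\{p_1,\dots,p_m\})$. Label the star of $fE_G$ by giving each leaf itself as its label, and the root its old label. By induction on formulas in $p_1,\dots,p_m$, the leaves $w$ and $f(w)$ satisfy the same such formulas, and so do the two roots. By Lemma 3(3), the new table model is $(Z,R)$-good. By Lemma 1, $\Gamma$ is true at all its states. This proves the claim.

Hence $\mathsf L_Z(R)\subseteq\Lambda$. In particular, $E_G$ validates $\mathrm{Ax}_R(Fr(G))$. By Lemma 3(2), $G$ has a solution. ∎

### 5.4 Duality lemma

**Definition 8 (The template of a pattern).** A **shape** is a clash system whose claims are pairwise disjoint nonempty coalitions $A_1,\dots,A_m$, with $m\geq1$, each attached to itself. We list coalitions in a fixed order. There are finitely many shapes.

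The relational structure $\mathbf T(R)$ has the domain $\bigcup_{A\ne\emptyset}R_A$. For each shape $P$, it has the relation
$$Q_P=\{(g(\{A_1\}),\dots,g(\{A_m\}))\mid g\text{ is an }R\text{-solution of }P\}.$$

All structures below are finite, and $\mathbf B\to\mathbf T$ means that there is a homomorphism. A structure $\mathbf T$ has **finite duality** if there is a finite set $\mathcal O$ of structures such that $\mathbf B\to\mathbf T$ exactly when no member of $\mathcal O$ maps to $\mathbf B$.

Equivalently, there is a **bound** $d$ such that $\mathbf B\to\mathbf T$ whenever all induced substructures of $\mathbf B$ with at most $d$ elements map to $\mathbf T$. In one direction, let $d$ bound the sizes in $\mathcal O$. In the other, let $\mathcal O$ consist of the structures of size at most $d$ that do not map to $\mathbf T$.

A **constraint** of a structure is a relation symbol together with a tuple in that relation. A structure is **linear** if no constraint repeats an entry and any two distinct constraints share at most one element. We use two published results.

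**Fact 2** ([FV98, Theorem 5], for girth greater than two; see also [LLT07, Lemma 2.1]). If $\mathbf B_0\not\to\mathbf T$, then there is a linear $\mathbf B$ with $\mathbf B\to\mathbf B_0$ and $\mathbf B\not\to\mathbf T$.

**Fact 3** ([LLT07, Theorems 2.5 and 6.1]). It is decidable whether a given finite relational structure has finite duality.

**Lemma 5 (Duality).** $R$ is $k$-local for some $k$ if and only if $\mathbf T(R)$ has finite duality.

*Proof.* Write $\mathbf T=\mathbf T(R)$.

($\Leftarrow$) Let $d$ be a bound, and let $G$ be a clash system. We define a structure $\mathbf B_G$ on $Fr(G)$. Each disjoint family $\mathcal F\subseteq Fr(G)$ determines a shape $P$ on the coalitions of its members: a subfamily is a clash of $P$ when its union is a clash of $G$. Put the tuple listing $\mathcal F$ into $Q_P$.

The solutions of $G$ are exactly the homomorphisms $\mathbf B_G\to\mathbf T$. Indeed, if $g$ solves $G$, then $\mathcal F'\mapsto g(\bigcup\mathcal F')$ solves each such $P$, so $g$ is a homomorphism. Conversely, let $g$ be a homomorphism. The unary constraints make it a coloring. If $\mathcal F$ is $g$-compatible, then its shape has a solution under which the family of all singletons is compatible. So $\mathcal F$ is free in its shape, which means that $\bigcup\mathcal F$ is free in $G$.

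Any $d$ elements of $\mathbf B_G$ lie in an induced substructure $\mathbf B_{G|U}$ with $|U|\le nd$. Hence $R$ is $nd$-local.

($\Rightarrow$) Let $R$ be $k$-local, and put $d=2n+k+nk^2$. Suppose that $d$ is not a bound, and apply Fact 2 to a counterexample. We get a linear $\mathbf B\not\to\mathbf T$ all of whose induced substructures of size at most $d$ map to $\mathbf T$. We may assume that every element occurs in a constraint.

*Step 1: a clash system.* If $v$ occurs in a constraint at the position of the coalition $A$, put $A_v=A$. This is well defined. Any two constraints together have at most $2n$ elements and so map to $\mathbf T$, and the sets $R_A$ are pairwise disjoint.

Obtain $G$ by copying, for every constraint, the clashes of its shape onto its entries. Clashes have at least two elements and $\mathbf B$ is linear. So the restriction of $G$ to the entries of a constraint is exactly a copy of its shape.

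*Step 2: $G$ has no solution.* If $g$ were a solution, then by Step 1 the map $v\mapsto g(\{v\})$ would be a homomorphism $\mathbf B\to\mathbf T$.

*Step 3: $G$ is $k$-solvable.* Let $|U|\le k$. Call a constraint *relevant* if at least two of its entries are in $U$. By linearity, there are at most $k^2$ relevant constraints. So the substructure induced by $U$ and all their entries has a homomorphism $\theta$ to $\mathbf T$. For each relevant constraint $c$, choose a solution $g_c$ of its shape with $g_c(\{v\})=\theta(v)$ for its entries $v$.

For free $F\subseteq U$, put $g(F)=g_c(F)$ if $F$ lies within a relevant $c$. Otherwise choose any $g(F)\in R_{A_F}$. This is well defined, since the $g_c$ agree on singletons and a larger set lies within at most one constraint. Every clash inside $U$ lies within a relevant constraint, and so do the parts of each of its partitions. Hence $g$ solves $G|U$.

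Steps 2 and 3 contradict $k$-locality. ∎

### 5.5 The criterion

**Theorem 2 (Finite axiomatizability).** For every pattern $R$ and every $Z\subseteq\{\mathrm S,\mathrm D\}$, the following are equivalent:

1. $\mathsf L_Z(R)$ is finitely axiomatizable;
2. $\mathsf L_Z(R)=\mathsf{MCL}+\Gamma$ for a possibly infinite $\Gamma$ in finitely many variables;
3. $R$ is $k$-local for some $k$;
4. $\mathbf T(R)$ has finite duality.

In particular, finite axiomatizability does not depend on $Z$, and is decidable from $AG$ and $R$.

*Proof.* Clearly (1) implies (2). By Lemma 4(2), (2) implies (3). By Lemma 4(1), (3) implies (1), since up to renaming there are finitely many claim sets of bounded size. Lemma 5 gives the equivalence of (3) and (4). Finally, $\mathbf T(R)$ is computable from $R$, so Fact 3 applies. ∎

## 6 Masks, chairs and agreement

**Theorem 3.** For every $Z$, the following hold.

1. $\mathsf L_Z(\mathrm{Mask}_k)=\mathsf{MCL}_Z+\{\mathrm{IA}(A,B)\mid|A\cup B|\le k\}$. In particular, $\mathsf L_Z(\mathrm{Mask}_1)=\mathsf{MCL}_Z$.
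2. $\mathsf L_Z(\mathrm{Row})=\mathsf{MCL}_Z+\{\mathrm{IA}(\{a\},\{c\}),\ (\mathrm{Row})\}$.
3. $\mathsf L_Z(\mathrm{Circle})$ has no axiomatization in finitely many variables.
4. $\mathsf L_Z(\mathrm{Agree}_k)$ is $\mathsf{MCL}_Z+\mathrm{IA}$ if $k=1$, and is $\mathsf{MCL}_Z$ if $k\ge n$. If $1<k<n$, it has no axiomatization in finitely many variables.

*Proof.* We use Lemma 2 for the axiomatizations and Theorem 2 for the negative claims.

(1) The axioms are valid, since $k$ or fewer agents never run short of masks. Given a table validating them, color each claim $v$ so that $\min(|A_v|,k)$ agents take masks. Let $F$ be compatible with $|F|\ge2$. Then $\sum_{v\in F}\min(|A_v|,k)\le k$. Every summand is positive, hence less than $k$. So $|A_F|\le k$, and repeated use of the axioms gives $X_F\in E(A_F)$.

(2) The axioms are valid, since $a$ and $c$ never conflict and an action of $b$ takes at most one chair. Let $E$ validate them. Color each claim of $\{a\}$, $\{c\}$ or a two-agent coalition by seating all its members. Color the claims of $AG$ arbitrarily.

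Let $Y\in E(\{b\})$. By (Row), either $X\cap Y\in E(\{a,b\})$ for all $X\in E(\{a\})$, or $X\cap Y\in E(\{b,c\})$ for all $X\in E(\{c\})$. In the first case, seat $b$ on the chair shared with $c$. Otherwise, seat $b$ on the chair shared with $a$.

Three agents cannot all sit. So a compatible set with more than one member consists of two individual claims. The axiom $\mathrm{IA}(\{a\},\{c\})$ and the choice of chair for $b$ cover all such sets.

(3) Each agent has a left and a right chair, and the right chair of each is the left chair of the next. We use two devices, with claims of single agents only.

To *pin* a claim $v$ to one of its chairs, add a new claim of the neighbor sharing that chair, and make the pair a clash. This clash requires exactly that both claims take that chair.

Next, let one claim of each agent form a clash whose two-element subsets are free. The partitions into a pair and a singleton require all three claims to be seated. The partition into singletons then requires that they are neither all left nor all right. These requirements also suffice, because each pair can be colored so that it occupies both chairs of the third agent.

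Let $t\ge2$ be even. Take claims $x_0,\dots,x_t$, where $x_i$ belongs to $a$ for even $i$ and to $b$ for odd $i$. Take claims $y_0,\dots,y_{t-1}$ of $c$. Make every $\{x_i,x_{i+1},y_i\}$ a clash. Pin $x_0$ right and $x_t$ left. Pin $y_i$ right for even $i$ and left for odd $i$.

In a solution, induction on $i$ shows that $x_i$ is right for even $i$ and left for odd $i$. This contradicts the pin on $x_t$, so there is no solution.

A set of fewer than $t$ claims omits some $y_j$. Give $x_i$ the direction just described for $i\le j$, and the opposite direction for $i>j$. All pins can be respected, and $x_i$ differs from $x_{i+1}$ for every $i\neq j$. So the system is $(t-1)$-solvable. Since $t$ is arbitrarily large, $\mathrm{Circle}$ is not $k$-local for any $k$.

(4) For $k=1$, IA is valid, and every table validating it is colorable. For $k\ge n$, number the agents and color each claim by the least number in its coalition. Only singletons are then compatible, so every table is colorable.

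Let $1<k<n$. Join every vertex of a cycle of length $2t+1$ to every vertex of a clique of size $k-2$. This graph has chromatic number $k+1\le n$. So we can attach a single agent to each vertex, with different agents at adjacent vertices. Take the vertices as claims and the edges as clashes. A subsystem is solvable exactly when its graph is $k$-colorable. The whole system is therefore unsolvable. It is $2t$-solvable, since deleting a vertex of the cycle leaves a $k$-colorable graph. Again $t$ is arbitrarily large. ∎

## 7 Comparison and simulation

### 7.1 When is one logic included in another?

A **conflict** of $R$ is a family of elements $r_i\in R_{A_i}$, for pairwise disjoint nonempty coalitions $A_i$, whose union is not in $R_{\bigcup_iA_i}$. Write $R'\preceq R$ if there are maps $\theta_A:R'_A\to R_A$, for $A\ne\emptyset$, that send conflicts to conflicts.

**Theorem 4 (Inclusion).** For patterns $R,R'$ on the same agents and every $Z$, we have $\mathsf L_Z(R)\subseteq\mathsf L_Z(R')$ if and only if $R'\preceq R$.

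*Proof.* Suppose $R'\preceq R$. If $h$ is an $R'$-coloring of $V$, then $\theta\circ h$ is an $R$-coloring whose compatible sets are all $h$-compatible. So $\mathrm{Ax}_{R'}(V)$ propositionally implies $\mathrm{Ax}_R(V)$. Apply Theorem 1.

Suppose the inclusion holds. Let $G$ have the elements of all $R'_A$ with $A\ne\emptyset$ as claims, each attached to its domain. Let its clashes be the conflicts of $R'$. The map $F\mapsto\bigcup F$ is an $R'$-solution. By Lemmas 3(3) and 1, $E_G$ validates every one-step formula of $\mathsf L_Z(R')$, and hence validates $\mathrm{Ax}_R(Fr(G))$. By Lemma 3(2), $G$ has an $R$-solution $g$. The maps $\theta_A(r)=g(\{r\})$ preserve conflicts. ∎

**Corollary 1.** Fix $Z$. If $n=2$, the only logics of patterns are $\mathsf{MCL}_Z$ and $\mathsf{MCL}_Z+\mathrm{IA}$. If $n\ge3$, every countable partial order embeds into the logics of patterns, ordered by inclusion.

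*Proof.* Let $n=2$. If $R$ has no conflict, then $R\preceq\mathrm{Mask}_2\preceq R$. If it has one, constant maps give $\mathrm{Mask}_1\preceq R$. Apply Theorems 3(1) and 4.

Let $n\ge3$, and fix agents $a,b,c$. For a finite nonempty digraph $H$, define a pattern $R^H$ as follows. Every agent has the kind *idle*. Agents $a,b,c$ also have the kind *neutral*. In addition, $a$ has the vertices of $H$ as kinds, and $b$ and $c$ have the arcs. For each arc $\epsilon$ from $u$ to $u'$, three pairs are *opposed*:

- $u$ for $a$ and $\epsilon$ for $b$;
- $\epsilon$ for $b$ and $\epsilon$ for $c$;
- $\epsilon$ for $c$ and $u'$ for $a$.

The pattern $R^H$ consists of the assignments with no opposed pair in which at least one of $a,b,c$ is idle. We claim that $R^{H'}\preceq R^H$ if and only if $H'\to H$.

The conflicts between two single agents are exactly the opposed pairs. So conflict-preserving maps satisfy $\theta_b(\epsilon)=\theta_c(\epsilon)$, and this is an arc from $\theta_a(u)$ to $\theta_a(u')$. Sending isolated vertices anywhere, we get $H'\to H$.

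Conversely, a homomorphism acts on vertices and arcs. Let it fix idle and neutral. Define $\theta_A(r)$ by applying it pointwise if $r$ has at most one non-idle agent. If $r$ has two, make both neutral. Consider a conflict. If its union makes all of $a,b,c$ non-idle, so does its image. Otherwise the union has exactly two non-idle agents. They are opposed and lie in different members of the conflict, so their images are opposed too. This proves the claim.

Every countable partial order embeds into the homomorphism order of finite digraphs, even of oriented paths [HN05]. Apply this to the reverse of the given order, and use Theorem 4. ∎

### 7.2 How many actions does an arbiter need?

Let $e\notin AG$ be a new agent. Let $\phi^e$ result from $\phi$ by replacing every $\langle A\rangle$ with $A\ne\emptyset$ by $\langle A\cup\{e\}\rangle$. Let $\mathsf{Arb}_k$ be the set of $\phi$ such that $\phi^e$ is valid in all concurrent game models for $AG\cup\{e\}$ in which $e$ has at most $k$ available actions at each state.

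**Theorem 5 (Simulation).** Let $Z=\{\mathrm S,\mathrm D\}$ and $k\geq1$. Then $\mathsf{Arb}_k=\mathsf L_Z(\mathrm{Agree}_k)$. Consequently:

1. $\mathsf{Arb}_k=\mathsf{MCL}_Z$ if and only if $k\ge n$;
2. $\mathsf{Arb}_k$ is not finitely axiomatizable if $1<k<n$;
3. $\phi\in\mathsf{MCL}_Z$ if and only if $\phi^e$ is $\mathsf{CL}$-valid.

*Proof.* Take a concurrent game model with the stated bound, and number the available actions of $e$ at each state. Define a model for $AG$ whose actions are pairs $(j,\alpha)$, of kind $j$. A profile is available when all agents name the same available $j$ and their actions $\alpha$ are available. Its outcome is the original outcome with $e$ playing $j$. This is a $Z$-model following $\mathrm{Agree}_k$.

Conversely, take a $Z$-model following $\mathrm{Agree}_k$. Let $J_s$ be the nonempty set of kinds of available profiles at $s$. Let $e$ choose some $j\in J_s$. Let every other agent $a$ choose a function $f_a$ that assigns to each kind in $J_s$ an available action of that kind. The profile $(f_a(j))_{a\in AG}$ is available, and we use its outcome. This is a concurrent game model with the stated bound.

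In both constructions, successors are unchanged. For nonempty $A$, the outcome sets of the available joint actions of $A$ in the model without $e$ are exactly those of $A\cup\{e\}$ in the model with $e$. So $\phi$ and $\phi^e$ are true at the same states, which proves the equality.

Claims (1) and (2) follow from Theorem 3(4). For $k=1$ in (1), note that $\mathrm{Mask}_1\not\preceq\mathrm{Agree}_1$, and use Theorem 4. In (3), the right-to-left direction follows from (1). For the other direction, the first construction yields a $Z$-model however many actions $e$ has, and $\mathsf{MCL}_Z$ is sound for $Z$-models. ∎

## 8 Further work

We leave three questions open.

The first is the exact complexity of the criterion in Theorem 2. Finite duality is NP-complete for arbitrary structures [LLT07], but the templates $\mathbf T(R)$ have a special form.

The second concerns infinitely many kinds, as with actions that occupy intervals of time or regions of space. Facts 2 and 3 are about finite templates, so the proof of the criterion does not carry over as it stands.

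The third is which logics $\mathsf L_Z(R)$ have Craig interpolation. Disjunctive axioms such as (Row) reflect a choice of kinds that the language cannot name, which suggests that interpolation often fails.
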